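# The Cost of Deadends in Learning Branches and Strategies from Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ott and Stephan proved that winning strategies for deadend free closed finite-state games can be learned in polynomial time from membership and strategy queries, and that this is impossible for arbitrary games. We give one deterministic algorithm for all games and determine what deadends cost. Suppose the game has $n$ states and every lost position is lost within $d$ rounds. Apart from $O(n\log m)$ queries for processing counterexamples of length $m$, the algorithm asks $O(n^2)$ queries if $d\le\log n$, and $O(n2^d/d)$ queries if $(1+\eta)\log n\le d\le n/4$ for a fixed $\eta>0$. It never asks more than $O(2^{n/4})$. The last two bounds are optimal up to constant factors, even for randomized learners. For infinite branches of finite-state trees, the worst-case number of queries is $\Theta(2^{n/2})$.

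## 1 Introduction

In [7] Kummer and Ott studied the inductive inference of winning strategies for closed games. Ott and Stephan [10] turned this into a question of complexity: the game is an unknown finite automaton, and the learner may ask whether a finite play is admissible or whether a strategy wins. Their main result [10, Theorem 20 and Corollary 21] relates this problem to Angluin's identification of automata [2]. It yields a polynomial time learner for *deadend free* games, in which every wrong move loses at once. They also show that polynomially many queries do not suffice for all games [10, Corollary 18].

This leaves open how hard learning is when a mistake shows only after some delay. Two routine methods give upper bounds. If the delay is at most $d$ rounds, an exhaustive search of the next $2d$ moves reduces the problem to the deadend free case, at a cost of $4^d$ times a polynomial. Alternatively, one can identify the whole game with the conformance test of Vasilevskii [14] and Chow [4], at a cost of $2^n$ times a polynomial. We know of no sharper published bounds for this model.

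In the present paper we remove the assumption of deadend freeness and obtain the following numbers of queries. The upper bounds omit an additive term $O(n\log m)$.

| Depth $d$ of the deadends | Upper bound | Lower bound |
|---|---|---|
| $d\le\log n$ | $O(n^2)$ | $\Omega(n2^d/(d+1))$ |
| $(1+\eta)\log n\le d\le n/4$ | $O(n2^d/d)$ | $\Omega(n2^d/d)$ |
| arbitrary | $O(2^{n/4})$ | $\Omega(2^{n/4})$ |

The deadend free games are the case $d=0$. We do not claim matching bounds for $d<(1+\eta)\log n$. We also give an efficiently learnable class whose deadends may be arbitrarily deep.

Our learner builds a model of the game with the algorithm of Rivest and Schapire [12], solves the model, and tests the solution on the real game. This loop follows the black box checking of Peled, Vardi and Yannakakis [11]. Refuting a hypothesis by querying a certificate is also a known idea [6]. Our counting of undiscovered states comes from [4, 14], state-dependent test sets appear in [5], and the lower bounds use combination locks as in [1, 8, 10]. The new part is the treatment of a model which wrongly claims that the game is lost, together with an analysis that loses only a constant factor over the whole run.

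Other work on learning for safety games uses different teachers. Neider and Topcu [9] learn winning sets in infinite arenas. Bloem et al. [3] learn transducers from symbolic queries, with bounds in terms of other parameters.

## 2 Trees and Games with Deadends

We use the model of [10]. Throughout, $\Sigma=\{0,1\}$, the empty word is $\epsilon$, and logarithms have base 2. Since our intermediate hypotheses need not be winnable, we first define a slightly larger class of automata.

**Definition 1.** An *arena* $H$ is a deterministic finite automaton (DFA) over $\Sigma$ with at most one rejecting state $q_\perp$, which is a sink. Every other state is reachable and has *type* I or II. The starting state has type I. A successor of a type I state has type II or is $q_\perp$, and a successor of a type II state has type I.

Players I and II alternately append letters, beginning with player I, who wins if the play never leaves the language $\mathcal L(H)$. A *closed finite-state game* (CFG) is an arena in which player I has a winning strategy.

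A *finite-state tree* (FST) is a DFA whose only rejecting state is a sink and which has an *infinite branch*, that is, an infinite word all of whose prefixes are accepted. The *size* of a CFG or FST is the least number of states of a CFG or FST, respectively, with the same language.

An FST $T$ with $n$ states gives a CFG $G_T$ with at most $2n-1$ states, in which the moves of player II are ignored. To obtain it, put a type II state in front of every accepting state of $T$.

**Definition 2.** The *value* $\rho_H(u)$ of a word $u$ in an arena $H$ is the least $j$ such that, from $u$, player II can force the play out of $\mathcal L(H)$ within $j$ further letters. It is $\infty$ if there is no such $j$.

The *depth* of a CFG $G$ is the least $d$ such that all finite values of $\rho_G$ are at most $2d$. The depth of an FST $T$ is that of $G_T$.

Thus

$$\rho_H(u)=\begin{cases}0&\text{if }u\notin\mathcal L(H),\\ 1+\max_a\rho_H(ua)&\text{if }u\in\mathcal L(H)\text{ and }|u|\text{ is even},\\ 1+\min_a\rho_H(ua)&\text{if }u\in\mathcal L(H)\text{ and }|u|\text{ is odd}.\end{cases}\tag{1}$$

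The value of $u$ depends only on the type of the state reached and on the language accepted from that state. So we also speak of the value of a state. These values are the usual attractor ranks [13] and can be computed in polynomial time.

By (1), a state of finite value $j>0$ has a successor of value $j-1$. Finite values are odd for type I and even for type II. Every CFG satisfies $\rho_G(\epsilon)=\infty$. It is *deadend free* if no state has value 1, which is equivalent to having depth 0.

### 2.1 Query Learning Model

**Definition 3.** A *strategy automaton* is a finite automaton which reads the moves of player II and whose current state outputs the next move of player I. It is a *winning automaton* for $G$ if player I wins all plays in which he follows it.

**Definition 4.** A *membership query* asks whether the target accepts a given word.

A *strategy query* asks whether a strategy automaton $A$ is winning. If it is not, the teacher returns a *counterexample*: moves $b_1\dots b_t$ of player II against which $A$ loses exactly with its $(t+1)$-st move.

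A *branch query* asks whether a word $uv^\omega$ is an infinite branch of the target FST. The answer is only "yes" or "no".

We write $m$ for the maximum of 2 and the length of the longest counterexample received so far. As in [10], our upper bounds hold at every point of the run.

A randomized learner must succeed with probability one, and we count its expected number of queries. Allowing failure with probability $1/2$ changes the lower bounds only by a constant factor, since the learner can check its output with one query and restart.

### 2.2 Complexity of Learning Strategies and Branches

The following theorem is our main result.

**Theorem 5.** *For $n\ge3$ and $d\ge0$ let $\delta=\min\{d,n/4\}$.*

1. *There is a deterministic algorithm, given neither $n$ nor $d$, which learns a winning automaton for every CFG of size at most $n$ and depth at most $d$. It runs in time $2^\delta\cdot\mathrm{poly}(n,m)$. It asks at most $n$ strategy queries, each with at most $n$ states, and*
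$$O\Big(n^2+n\log m+\frac{n\,2^\delta}{\max\{1,\ \delta-\log n\}}\Big)$$
*membership queries.*
2. *Every randomized learner for these games can be forced to ask $\Omega(n2^\delta/(\delta+1))$ queries in expectation before it receives a counterexample of length $n$ or more. This holds even if it knows $n$ and $d$, has unlimited time, and may query automata of any size.*

Substituting the ranges of $d$ gives the following statements.

**Corollary 6.** *Consider the CFG's of size at most $n$ and depth at most $d=d(n)$. In items 1–3, disregard an additive term $O(n\log m)$.*

1. *If $d\le\log n$, then $O(n^2)$ queries suffice.*
2. *If $(1+\eta)\log n\le d\le n/4$ for a fixed $\eta>0$, the query complexity is $\Theta(n2^d/d)$.*
3. *If $d\ge n/4$, and in particular for the class of all CFG's, it is $\Theta(2^{n/4})$.*
4. *Strategies can be learned in time polynomial in $n$ and $m$ if and only if $d=O(\log n)$.*

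The one-person version sharpens [10, Theorem 5] and extends [10, Theorem 7.1].

**Theorem 7.** *Let $n\ge2$ and $\delta=\min\{d,n/2\}$. Infinite branches of FST's of size at most $n$ and depth at most $d$ can be learned in time $2^\delta\cdot\mathrm{poly}(n)$ from*
$$O\big(n^2+n2^\delta/\max\{1,\delta-\log n\}\big)$$
*branch and membership queries. Every randomized learner needs $\Omega(n2^\delta/(\delta+1))$ queries. In particular, the query complexity for the class of all FST's is $\Theta(2^{n/2})$.*

## 3 Lower Bounds from Combination Locks

We put several locks in a row and let them share one deadend.

Let $z=z_1\dots z_c$ consist of $c$ blocks of length $k$. The FST $T_z$ has states $p_0,\dots,p_{ck-1}$ and $o_0,\dots,o_{k-1}$. It starts in $p_0$, and $o_0$ is the rejecting sink. From $p_i$, the $(i+1)$-st letter of $z$ leads to $p_{(i+1)\bmod ck}$, and the other letter leads to $o_{k-1-(i\bmod k)}$. For $j>0$, both letters lead from $o_j$ to $o_{j-1}$.

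Thus a word is rejected as soon as it completes a block in which it differs from $z^\omega$. The tree has $(c+1)k$ states and depth $k-1$.

*Proof of the lower bounds in Theorems 5 and 7.* Let the target be $T_z$ or $G_{T_z}$, with $z$ uniformly random. With every query we associate a *guess* $y\in\Sigma^{ck}$. It consists of the first $ck$ moves of player I in the queried word (padded with zeros), in the queried branch, or in the play of the queried automaton against $0^\omega$.

Suppose $y\ne z$, and let $i$ be the first block in which they differ. Then the teacher can answer knowing only the query and $i$:

- A queried word is accepted iff it has fewer than $ik$ moves of player I.
- A branch query is answered by "no".
- A strategy query gets the counterexample $0^{ik-1}$.

If $y=z$, the teacher answers in some fixed correct way. We regard the learner's output as a last guess, which must equal $z$.

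Among the guesses preceding the first correct one, let $X_i$ count those whose first wrong block is $i$. Fix the learner's random choices and all blocks except $z_i$. Consider the imaginary run in which every guess beginning with $z_1\dots z_{i-1}$ is answered as if block $i$ were wrong, and all other guesses are answered truthfully. This run does not depend on $z_i$. List the distinct $i$-th blocks of its guesses beginning with $z_1\dots z_{i-1}$, in order of appearance.

The real run agrees with the imaginary one until a guess begins with $z_1\dots z_i$. So $z_i$ occurs in the list, and if it is the $j$-th entry, then $X_i\ge j-1$. Averaging over $z_i$ gives $\mathrm E[X_i]\ge(2^k-1)/2$. Hence, for some $z$, the expected number of queries before the first correct guess is at least $c\,2^{k-2}$.

For Theorem 7 take $k=\min\{d+1,\lfloor n/2\rfloor\}$ and $c=\lfloor n/k\rfloor-1\ge n/(3k)$. Since $|k-\delta|\le1$, the bound follows. For Theorem 5 make the same choice with $\lfloor(n+1)/2\rfloor$ in place of $n$. Then $G_{T_z}$ has at most $n$ states, $k=\delta+O(1)$, and the counterexamples above are shorter than $n$. ∎

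## 4 Learning Strategies for Arbitrary CFG's

Fix a target $G$ with at most $n$ states and depth at most $d$, and put $L=\mathcal L(G)$. The learner stores the answers to all its membership queries.

### 4.1 Hypotheses

We use the observation table of [2, 12], with the types added. The learner keeps a prefix closed set $S$ of words and a set $W$ of suffixes, both initially $\{\epsilon\}$.

The *row* of a word $u$ consists of the set $\{w\in W: uw\in L\}$ and the type (I, II or $\perp$) of the state which $u$ reaches in $G$. This type is determined by the parity of $|u|$ and by whether $u\in L$. As long as some word $sa$ with $s\in S$ and $a\in\Sigma$ has a row not occurring in $S$, the learner adds $sa$ to $S$.

Then it forms the *hypothesis* $H$. The states of $H$ are the words of $S$ with their types, and the starting state is $\epsilon$. The $a$-successor of $s$ is the word of $S$ with the same row as $sa$. Since all words outside $L$ have the same row, $H$ is an arena.

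We write $[u]$ for the state which $u$ reaches in $H$. As $S$ is prefix closed, $[s]=s$ for $s\in S$. The words of $S$ have distinct rows, so they reach distinct states of $G$. Hence $h:=|S|\le n$. An *error* is a word on which $L$ and $\mathcal L(H)$ differ.

**Lemma 8 (Rivest and Schapire [12]).** *From an error $x$, one can find with $O(\log(|x|+1))$ membership queries a suffix of $x$ whose addition to $W$ makes $S$ grow.*

*Proof.* Let $x=a_1\dots a_t$ and $s_i=[a_1\dots a_i]$. Let $\chi(i)$ say whether $s_ia_{i+1}\dots a_t\in L$. Since $x$ is an error, $\chi(0)\ne\chi(t)$. Binary search finds an $i$ with $\chi(i)\neq\chi(i+1)$. The suffix $a_{i+2}\dots a_t$ separates $s_ia_{i+1}$ from $s_{i+1}$, the only word of $S$ which had the same row. ∎

In particular $|W|\le|S|\le n$, and successive hypotheses have strictly increasing sizes. It remains to find errors.

At a type I state of $H$, let $\alpha$ choose a successor of maximal value. At a type II state, let $\beta$ choose a successor of minimal value. Ties are broken in favour of the letter 0.

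**Lemma 9.** *If $\rho_H(\epsilon)=\infty$, then one strategy query with at most $h$ states yields a winning automaton or an error of length at most $2m+1$.*

*Proof.* Query the automaton which simulates $H$ and plays $\alpha$. By (1), its plays keep the value $\infty$, so they stay in $\mathcal L(H)$. A counterexample therefore gives a play in $\mathcal L(H)\setminus L$. ∎

### 4.2 Testing a Lost Hypothesis

In Sections 4.2 and 4.3 we assume $\rho_H(\epsilon)<\infty$ and write $\rho$ for $\rho_H$. Then $H$ is certainly wrong, but it offers no strategy to query. A *test* is a list of words on which we compare $H$ with $L$.

For a word $v$ of finite value, the *refutation tree* $R(v)$ has root $v$ and is defined as follows:

- A node of value 0 is a leaf.
- A node $x$ of type I has the children $x0$ and $x1$.
- A node of type II has only the child chosen by $\beta$.

Values decrease strictly along every path, and at most $2^{\lceil i/2\rceil}$ nodes have distance $i$ from the root. Induction on the value, using (1), shows:

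$$\text{If no leaf of }R(v)\text{ is an error, then }\rho_G(v)\le\rho(v).\tag{2}$$

Dually, for $1\le\rho(v)<\infty$, let $U(v)$ consist of all extensions of $v$ by $\rho(v)-1$ letters in which player I follows $\alpha$. Along such an extension the value drops by at most one per letter, so $U(v)\subseteq\mathcal L(H)$. If also $U(v)\subseteq L$, then player I can survive $\rho(v)-1$ letters from $v$ in $G$. Hence:

$$\text{If }U(v)\text{ contains no error, then }\rho_G(v)\ge\rho(v).\tag{3}$$

Together these two sets certify a value $j$ with only $O(2^{j/2})$ words. By descending from $\epsilon$, choose words $v_j$ of value $j$ for $1\le j\le\rho(\epsilon)$, with $v_{\rho(\epsilon)}=\epsilon$. The *depth test* lists the leaves of $R(v_j)$ and the words of $U(v_j)$, for $j=1,2,\dots$ in turn.

**Lemma 10.** *There is an error among the first $O(2^d)$ words of the depth test.*

*Proof.* If step $j$ contains no error, then $\rho_G(v_j)=j$ by (2) and (3). This is impossible for $j=2d+1$, by the bound on the depth. It is also impossible for $j=\rho(\epsilon)$, since $\rho_G(\epsilon)=\infty$. So an error occurs at some step $j\le2d+1$, within $\sum_{j\le2d+1}O(2^{j/2})=O(2^d)$ words. ∎

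The depth can be close to $n/2$, so more is needed for the bound $2^{n/4}$. We first show that $R(\epsilon)$ is large only if $H$ resembles a plain countdown.

Let $r$ be the largest finite value in $H$. All values $0,\dots,r$ occur, so $e:=h-(r+1)\ge0$. Call a type I state a *fork* if its two successors have different values, and let $f$ be the number of forks. The *defect* of $H$ is $g=e+f$. The *refutation test* lists the leaves of $R(\epsilon)$.

**Lemma 11.** *The refutation test contains an error and has at most $2^{h/2-g/4}$ words.*

*Proof.* The first claim follows from (2). For the second, let $\varphi=(1+\sqrt5)/2$ and $J=\lceil r/2\rceil$. For $1\le j\le J$, put $c_j=\varphi$ if all states of value $2j-1$ are forks, and $c_j=2$ otherwise. Let $B_j=c_1\cdots c_j$ and $B_0=1$.

We show by induction on $\rho(v)$ that $R(v)$ has at most $B_{\lceil\rho(v)/2\rceil}$ leaves. This is clear for value 0. A node of value $2j>0$ has a single child, of value $2j-1$. A node of value $2j-1$ has two children of even values at most $2j-2$, which gives at most $2B_{j-1}$ leaves. If its state is a fork, one child has value at most $2j-4$, and the number of leaves is at most
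$$B_{j-1}+B_{j-2}\le(1+1/\varphi)B_{j-1}=\varphi B_{j-1}.$$
This completes the induction.

Now mark one state of each value $0,\dots,r$, choosing a fork only if there is no other choice. Exactly $e$ states are unmarked, so at least $f-e$ forks are marked. Each of them gives a different $j$ with $c_j=\varphi<2^{3/4}$. Since $J\le(h-e)/2$,
$$B_J\le2^{(h-e)/2-(f-e)/4}=2^{h/2-g/4}.\qquad∎$$

### 4.3 Testing for Repeated States

If $h$ is large, few states of $G$ are undiscovered. A winning play must then soon meet a known state or repeat a state, although its value in $H$ keeps decreasing. Looking for this with about $h$ suffixes per word would cost a polynomial factor. The next lemma shows that far fewer suffixes suffice when the defect and the value are small.

A word *separates* two states of $H$ if it is accepted from exactly one of them.

**Lemma 12.** *Let $p$ be a state of finite value $j\ge1$. One can compute in polynomial time a set $Z_p$ of at most $1+fj$ words, each of length at most $2h$, such that every state $q$ of the same type as $p$ with $\rho(q)>j$ is separated from $p$ by a word of $Z_p$.*

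*Proof.* Choose letters $a_1,\dots,a_j$ such that the state $p_i$ reached from $p$ by $a_1\dots a_i$ has value $j-i$. Put $a_1\dots a_j$ into $Z_p$. This word is rejected from $p$.

Next consider each $i<j$ for which $p_i$ has type I, and each fork $q'$ with $\rho(q')>j-i$. The states $p_i$ and $q'$ have the same type and different values, so they accept different languages. Compute a shortest word $y$ separating them, which has length less than $h$, and put $a_1\dots a_iy$ into $Z_p$. This adds at most $fj$ words.

Given $q$, let $q_i$ be the state reached from $q$ by $a_1\dots a_i$. A transition lowers the value by more than one only if it leaves a fork. So if none of $q_0,\dots,q_{j-1}$ is a fork, then $\rho(q_j)\ge\rho(q)-j>0$, and $a_1\dots a_j$ separates $p$ and $q$.

Otherwise let $q_i$ be the first fork. Then $\rho(q_i)\ge\rho(q)-i>j-i$, and $p_i$ has type I like $q_i$. The word added for $i$ and $q'=q_i$ separates $p$ and $q$. ∎

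For $0\le j\le r$, let $Z(j)$ be the union of $\{\epsilon\}$ and all $Z_p$ with $1\le\rho(p)\le j$. There are at most $j+e$ such states $p$, so
$$|Z(j)|\le1+(j+e)(1+fj)\le(g+1)^2(j+1)^2.\tag{4}$$

The *cycle test* proceeds in stages. Stage 0 lists all words $sz$ with $s\in S$ and $z\in Z(r)$. Stage $i\ge1$ lists all words $xz$ such that

- $x$ is a node at distance $i$ from the root of $R(s)$, for some $s\in S$ of finite value, and
- $z\in Z(\rho(x))$.

**Lemma 13.** *The cycle test contains an error in one of the stages $0,\dots,D$, where $D=n-h+1$.*

*Proof.* Among the words $s\in S$ with $\rho_G(s)=\infty$, choose one with $\rho(s)$ minimal. Since $\epsilon$ is such a word, $\rho(s)$ is finite.

By (1), applied to $G$, the tree $R(s)$ has a path $s=x_0,x_1,\dots$ to a leaf along which $\rho_G$ stays infinite. The leaf belongs to $L\setminus\mathcal L(H)$. If it has distance at most $D$ from the root, it is listed by stage $D$ and we are done.

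Otherwise consider the $h$ words of $S$ together with $x_1,\dots,x_D$. This list has $n+1$ entries, and the words of $S$ reach distinct states of $G$. So some $x_i$ with $1\le i\le D$ reaches the same state of $G$ as a word $y$, where $y=x_{i'}$ with $1\le i'<i$, or $y\in S$.

In both cases $\rho(y)>\rho(x_i)\ge1$. In the first case this holds because values decrease along the path. In the second case $\rho_G(y)=\infty$, so the choice of $s$ gives $\rho(y)\ge\rho(s)>\rho(x_i)$.

The common state in $G$ is not $q_\perp$. Hence $|x_i|$ and $|y|$ have the same parity, and $[x_i]$ and $[y]$ have the same type. By Lemma 12 there is a $z\in Z_{[x_i]}$ such that $H$ accepts exactly one of $x_iz$ and $yz$. But $G$ treats these two words alike, so one of them is an error. Both are listed by stage $D$, because the sets $Z(j)$ increase with $j$. ∎

Lemmas 11 and 13 complement each other. The cost of finding an error falls off exponentially as $h$ moves away from $n/2$ in either direction.

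**Lemma 14.** *Let $t=|h-n/2|$. The refutation test or the cycle test has an error among its first*
$$O\big(n^5+(t+1)^6\,2^{n/4-t/2}\big)$$
*words.*

*Proof.* If $h\le n/2$ or $g\ge4t$, then Lemma 11 gives the bound $2^{n/4-t/2}$. So let $h=n/2+t$ and $g<4t$. We count the words in stages $0,\dots,D$ of the cycle test, where $D=n/2-t+1$.

By (4), stage 0 has $O(n^5)$ words. In stage $i\ge1$, a contributing root $s$ has value $i+j$ with $0\le j\le h-1-i$. There are at most $e+1\le g+1$ roots of each value. Each contributes at most $2^{\lceil i/2\rceil}$ nodes, all of value at most $j$. So the stage is empty for $i\ge h$, and otherwise it has at most
$$(g+1)^3\,2^{\lceil i/2\rceil}\sum_{j=0}^{h-1-i}(j+1)^2\ \le\ (g+1)^3\,2^{\lceil i/2\rceil}(h-i)^3$$
words. Since $h-i\le2t+(D-i)$, the sum over $1\le i\le D$ is at most
$$(g+1)^3\,2^{(D+1)/2}\sum_{\nu\ge0}2^{-\nu/2}(2t+\nu)^3=O\big((t+1)^6\,2^{n/4-t/2}\big).\qquad∎$$

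### 4.4 The Learning Algorithm

Applying Lemma 10 to each of up to $n$ hypotheses would give $O(n2^d)$ queries. To save the remaining factor we add the test of Vasilevskii and Chow [4, 14]. The *exhaustive test* lists the words $syw$ with $s\in S$, $w\in W$ and $|y|\le n$, in order of increasing $|y|$.

Call $H$ *$\ell$-correct* if $S\Sigma^{\le\ell}W$ contains no error. We apply the argument of [4, 14] to two hypotheses, instead of a hypothesis and the target.

**Lemma 15.** *For $1\le\ell\le n$, at most $2n/\ell$ hypotheses of a run are $\ell$-correct.*

*Proof.* Let $H$ and a later hypothesis $H'$ be $\ell$-correct, with sets $S\subsetneq S'$ and $W\subseteq W'$. It suffices to show $|S'|\ge|S|+\ell$. Write $[x]'$ for the state which $x$ reaches in $H'$. Both hypotheses agree with $L$ on $S\Sigma^{\le\ell}W$.

Let $x\in S\Sigma^{\le\ell}$. Since $H$ is correct on $xW$ and on $[x]W$, the words $x$ and $[x]$ have the same row with respect to $W$. Since $H'$ is correct on $xW$, this row is determined by $[x]'$. So $\pi([x]')=[x]$ is a well defined map on the states of $H'$ reached by $S\Sigma^{\le\ell}$. It preserves types.

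Let $P_j=\{[x]':x\in S\Sigma^{\le j}\}$, so that $|P_0|=|S|$. Suppose $P_j=P_{j+1}$ for some $j<\ell$. Then $P_j$ contains the starting state and is closed under transitions, so it contains all states of $H'$. Consequently $\pi$ is total and commutes with the transitions.

As $|S'|>|S|$, two distinct words of $S'$ have the same image under $\pi$. As states of $H'$ they have the same type and accept the same language. Since $H'$ is correct on $S'W'$, they have the same row with respect to $W'$, a contradiction.

Hence $P_0\subsetneq P_1\subsetneq\dots\subsetneq P_\ell$, which gives $|S'|\ge|S|+\ell$. ∎

The learner works in *phases*, one for each hypothesis.

1. Extend $S$ and form $H$ as in Section 4.1. Compute its values.
2. If $\rho_H(\epsilon)=\infty$, ask the strategy query of Lemma 9. On "yes", output the automaton and stop.
3. If $\rho_H(\epsilon)<\infty$, perform *rounds* until an error appears. In each round, check the next word, if there is one, of the depth test, the refutation test and the cycle test. Then advance in the exhaustive test until one previously unasked word has been checked or the list ends. Words passed on the way are checked against the stored answers.
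4. Apply Lemma 8 to the error found and begin the next phase.

*Proof of Theorem 5.1.* By Lemmas 9 and 10, each phase ends with a winning automaton or an error. Each error enlarges $S$. So the learner succeeds after at most $n$ phases and at most $n$ strategy queries.

*Maintaining the table.* The words of the first three tests have length $O(n)$. A word of the exhaustive test is at most $2n$ letters longer than the longest word of $W$. By induction over the phases, all words used have length $O(n^2+m)$. Hence the rows and the applications of Lemma 8 cost $O(n^2+n\log m)$ membership queries in total.

Each round costs at most four further queries. We bound the total number $N$ of rounds in two ways.

*The bound in terms of $n$.* Different phases have different $h$, so each number $t=|h-n/2|$ occurs at most twice. These numbers are multiples of $1/2$. Summing Lemma 14 over the phases gives a convergent series, and
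$$N=O(n^6+2^{n/4})=O(2^{n/4}).\tag{5}$$

*The bound in terms of $d$.* Fix $\ell$ with $1\le\ell\le n$, and let $S_0$ and $W_0$ be the sets of the last phase. If a hypothesis is not $\ell$-correct, its phase ends before the exhaustive test gets beyond $S\Sigma^{\le\ell}W$. So every round of such a phase, except possibly the last, asks a new word of $S_0\Sigma^{\le\ell}W_0$. These phases together have at most $n^22^{\ell+1}+n$ rounds.

By Lemma 15 there are at most $2n/\ell$ other phases, and by Lemma 10 each has $O(2^d)$ rounds. Thus
$$N=O(n^22^\ell+n2^d/\ell).\tag{6}$$
The number $\ell$ occurs only in the analysis, so we may choose it depending on $n$ and $d$.

If $d\ge n/4$, then (5) gives the claimed bound. Otherwise put $\lambda=d-\log n$. For $\lambda\le2$, take $\ell=1$ in (6) to get $N=O(n^2)$. For $\lambda>2$, take $\ell=\lfloor\lambda/2\rfloor\ge\lambda/4$. Then $n^22^\ell\le n2^d\,2^{-\lambda/2}$, so $N=O(n2^d/\lambda)$.

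*Running time.* All four tests can be enumerated with polynomial delay. A word has at most $n^2$ decompositions $syw$, so in one phase the exhaustive test passes each stored word at most $n^2$ times. If the answers are stored in a trie, the total time is $(N+1)\cdot\mathrm{poly}(n,m)=2^\delta\cdot\mathrm{poly}(n,m)$.

The same estimates apply to every initial segment of the run. ∎

*Proof of the upper bound in Theorem 7.* Run the algorithm on $G_T$, which has size at most $2n$. A membership query for $G_T$ becomes one for $T$ by deleting the moves of player II.

For a strategy query $A$, the moves of $A$ against $0^\omega$ form a word $uv^\omega$ with $|uv|\le2n$. Ask this branch query and stop if the answer is "yes". Otherwise $uv^n$ is rejected, since two of the words $u,uv,\dots,uv^n$ reach the same state. Binary search with $O(\log n)$ membership queries finds the length $i$ of the shortest rejected prefix. Then $0^{i-1}$ is a counterexample for $A$.

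Thus $m=O(n^2)$, and Theorem 5.1 with $2n$ in place of $n$ gives the result. ∎

### 4.5 Deep but Narrow Deadends

The locks of Section 3 are hard because player I has many ways to move inside a deadend. If he has few, the depth does not matter.

**Definition 16.** A *positional strategy* $\sigma$ of player II chooses a letter for each type II state of $G$. It *refutes* a state $q$ if all plays from $q$ which follow $\sigma$ reach $q_\perp$. The *width* of $G$ is the largest number of such plays, each cut off on reaching $q_\perp$, over all $\sigma$ and $q$ such that $\sigma$ refutes $q$.

Deadend free games have width 1, attained at $q_\perp$. If player I has at most one admissible move in each lost state, the width is $O(n)$, although the depth may be linear in $n$.

**Theorem 17.** *The learner of Theorem 5 can be extended, keeping its bounds, so that it runs in time $K\cdot\mathrm{poly}(n,m)$ on every CFG with at most $n$ states and width at most $K$. The factor $K$ cannot be replaced by $K^{1-\eta}$ for any fixed $\eta>0$.*

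*Proof.* Add a fifth test, from which one word is checked per round. It first lists $SW$. Then it goes through the words $s\in S$ of finite value, in order of increasing value, and lists all $xw$ with $x\in R(s)$ and $w\in W$.

Suppose no error occurs up to and including the words for $s$. Then every $x\in R(s)$ has the same row as $[x]$. So the state which $x$ reaches in $G$ determines $[x]$, and hence the choice of $\beta$. Moreover, the leaves of $R(s)$ are exactly its nodes outside $L$. Therefore $R(s)$ is the tree of plays of a positional strategy which refutes the state reached by $s$ in $G$. In particular it has at most $K$ leaves.

The starting state cannot be refuted, so an error must occur. Suppose the first one is among the words for $s$. The at most two children of $s$ have smaller values, and the shape of $R(x)$ depends only on $[x]$. So $R(s)$ has at most $2K$ leaves. All trees have height less than $n$, so each phase has $K\cdot\mathrm{poly}(n)$ rounds. The time bound follows as before.

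Finally, the games $G_{T_z}$ with $c=1$ have at most $4k-1$ states and width $K=2^{k-1}$. By Section 3 they require $K/2$ queries while all counterexamples are shorter than $k$. ∎
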